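# Selecting Benders' cuts is hard even when two cuts suffice

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether an efficient rule for selecting Benders' cuts can come close to the best possible selection. For a mixed 0-1 program of size $N$, let $\kappa$ be the least number of Benders' cuts that raise the master bound to the optimal value. We prove that, for every $\varepsilon>0$, it is NP-hard to distinguish $\kappa\le 2$ from $\kappa\ge 2^{2^{(\log N)^{1-\varepsilon}}}$.

The difficulty persists when all master problems are solved for free. Unless NP = RP, no polynomial-time selection rule has a polynomial iteration bound on the instances with $\kappa\le2$. Under the randomized Exponential Time Hypothesis, every such rule needs more than $2^{N^{1/(\log\log N)^C}}$ iterations on infinitely many of them, where $C$ is an absolute constant. The results extend to three-commodity network design with side constraints and, with a fixed tie-breaking rule in the master, to problems with complete recourse.

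Two is the threshold: for programs with feasibility cuts only and $\kappa=1$, a polynomial-time rule closes the gap in polynomially many iterations.

**Keywords** Benders' Decomposition, Cut Selection, Mixed-Integer Programs, Computational Complexity

## 1 Introduction

Benders' method [4] solves a Mixed-Integer Program (MIP) by alternating between an integer *master problem* and a linear *slave problem*. When the slave rejects a master solution, it usually offers a whole cone of violated cuts, and the number of iterations depends strongly on which ones are taken.

Fischetti, Salvagnin and Zanette [11] set out to understand what makes a Benders' cut good. They related cuts to Minimal Infeasible Subsystems (MISs) of the slave, and showed experimentally that the normalization of the Cut Generation Linear Program (CGLP) can change the running time by a large factor. Their criterion, like the others in use, is a substitute for the real goal, which is to finish with few cuts. This raises two questions:

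i) *Can the need for many cuts be recognized?* A slow run may be caused by the formulation or by the selection, and one would like to know which.

ii) *Is there an efficient rule that finishes quickly whenever some selection does?* Such a rule could use the whole instance and the whole history of the run, and it could add many cuts at a time.

We show that, under standard complexity assumptions, both answers are negative, already when two cuts suffice. On our instances a rule that knows the right pair of MISs is finished after two cuts, whereas every polynomial-time rule needs a superpolynomial number of iterations in the worst case. Under the randomized Exponential Time Hypothesis (ETH) this number is nearly exponential. The time spent on the master problems is not counted, so the obstacle lies in the selection itself.

Section 2 fixes the model, discusses earlier work and treats the case of a single cut. In Section 3 we construct a slave problem that hides two strong cuts among weak ones. The two main theorems are proved in Section 4 and carried over to network design and to complete recourse in Section 5. Section 6 lists what remains open.

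## 2 The Benders approach and its selection rules

We consider feasible MIPs
$$\min\{c^Tx+d^Ty:\ Ax\ge b,\ Tx+Qy\ge r,\ x\in\{0,1\}^n,\ y\ge0\}\tag{1}$$
with rational data and $d\ge0$. The encoding length is $N$, the optimal value is OPT, and logarithms are binary. A *Benders' cut* is an inequality
$$\pi^T(r-Tx)\le\pi_0\eta,\qquad\text{where }(\pi,\pi_0)\ge0,\quad \pi^TQ\le\pi_0d^T.\tag{2}$$
It is a feasibility cut if $\pi_0=0$ and an optimality cut otherwise. The master minimizes $c^Tx+\eta$ subject to $Ax\ge b$, $x\in\{0,1\}^n$, $\eta\ge0$ and the cuts generated so far. If $d=0$, we drop $\eta$ and use feasibility cuts only.

A family of cuts *closes the gap* if the resulting master has value OPT. We write $\kappa$ for the least size of such a family.

At each iteration the master is solved to optimality. If its solution violates some cut, a *selection rule* returns one or more cuts, at least one of them violated. The rule knows the instance and the history, and it may use memory and random bits. It is *polynomial* if its running time at iteration $k$ is polynomial in $N$ and $k$.

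This definition includes the Pareto-optimal cuts of Magnanti and Wong [19], the MIS criterion of [11], facet-defining cuts [5,7] and deepest cuts [16], whenever their CGLPs can be set up and solved in polynomial time. It also includes rules that adapt the normalization during the run.

The closest negative results known to us are of three kinds.

- *One prescribed kind of cut can be hard to find.* This holds for violated optimality cuts in the presence of violated feasibility cuts [11], and for minimum-cardinality MISs [1]. These results do not exclude fast convergence with other cuts.
- *Particular criteria can be bad.* Cheng and Basu [6] show that selecting cuts by bound improvement can enlarge a branch-and-cut tree exponentially. Short resolution and cutting-plane proofs are also hard to find [2,13], but in that setting no integer program is solved for free.
- *Separation by two halfspaces is hard.* Megiddo [20] proved NP-completeness for two given point sets. Khot and Saket [17] proved hardness when any constant number of halfspaces is allowed. The points are listed explicitly there, so polynomially many halfspaces always suffice.

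When a single cut is enough, the usual way of learning a halfspace by the ellipsoid method [18] gives a good rule.

**Proposition 1** *There is a polynomial rule that closes the gap in polynomially many iterations on every instance with $d=0$ and $\kappa=1$.*

*Proof* Let $X$ be the set of binary $x$ with $Ax\ge b$ and $c^Tx<\mathrm{OPT}$, and put
$$\Pi=\{\pi\ge0:\ \pi^TQ\le0,\ \textstyle\sum_i\pi_i=1\},\qquad \Pi^*=\{\pi\in\Pi:\ \pi^T(r-Tx)>0\ \ \forall x\in X\}.$$
The set $\Pi^*$ is nonempty. Consider the LP that maximizes over $\Pi$ the least violation on $X$. Its rows have polynomial size, so its value is at least $2^{-\mathrm{poly}(N)}$. Shrinking $\Pi$ towards an optimal solution shows that $\Pi^*$ has volume at least $2^{-\mathrm{poly}(N)}$ in the affine hull of $\Pi$.

Run the central-cut ellipsoid method [14] in this affine hull. If the center lies outside $\Pi$, or fails to cut off one of the master solutions seen so far, the corresponding inequality separates it from $\Pi^*$, and we take a step. Otherwise we return the center as the cut and wait for the next master solution, which satisfies this cut and so forces another step.

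While the gap is open, all master solutions lie in $X$, so every step preserves $\Pi^*$. The volume bound then limits the total number of steps to a polynomial. If this limit is exceeded or no step is possible, the rule returns an arbitrary violated cut. □

## 3 A slave problem with two hidden cuts

A *constraint system* has variables over a finite alphabet and $t$ constraints. Constraint $i$ involves a set $S_i$ of at most $q$ variables and comes with the list $L_i$ of the assignments to $S_i$ that it accepts.

We use two forms of the PCP theorem. Each maps a 3-CNF formula of size $\nu$ to a system with $t\le\mathrm{poly}(\nu)$. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than a fraction $s$ of the constraints.

**(a)** For every fixed $\varepsilon>0$, one can take $s=2^{-(\log\nu)^{1-\varepsilon}}$, $q=O(1/\varepsilon)$ and an alphabet of size $\mathrm{poly}(1/s)$. The system is built in polynomial time ([9]; see [10, Theorem 1.5]).

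**(b)** One can take $s=\nu^{-\gamma}$ for a constant $\gamma>0$, $q=(\log\log\nu)^{O(1)}$ and an alphabet of size at most $\nu$ [10, Theorem 1.4]. Writing out the lists takes time $\nu^{O(q)}$. As $q$ is only an upper bound, we assume $q\ge\log\log\nu$.

By repeating constraints we ensure $t\ge\nu$. Formulas that give an empty list are unsatisfiable, and we set them aside. Let
$$J=\{(i,\alpha):\ 1\le i\le t,\ \alpha\in L_i\}.$$
Let $\ell$ be the largest even integer with $(7\ell)^{4q}\le1/s$, and put $\delta=(7\ell)^{-4}$, so that $\delta^q\ge s$. Then
$$\ell=2^{\Theta((\log\nu)^{1-\varepsilon})}\ \text{ in case (a)},\qquad \ell=\nu^{\Theta(1/q)}\ \text{ in case (b)}.\tag{3}$$
In both cases, for large $\nu$, we have $\ell\ge4$ and $\log|J|\le\ell\le t/2$.

### The multipliers

We attach a sign to each accepted assignment. Let $\Lambda$ be the polytope of all collections $\lambda$ consisting of:

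- a probability distribution $\mu_u$ on the alphabet, for each variable $u$;
- a distribution $\lambda_i$ on $L_i\times\{\pm1\}$, for each $i$, under which the value of every $u\in S_i$ has distribution $\mu_u$;
- a joint distribution $\lambda_{ik}$ with marginals $\lambda_i$ and $\lambda_k$, for each pair $i<k$.

This is a relaxation of Sherali–Adams type [23], and it has an explicit description $\Lambda=\{\lambda\ge0:E\lambda=f\}$. A satisfying assignment, together with arbitrary signs $\sigma_1,\dots,\sigma_t$, gives a 0-1 point of $\Lambda$. Formulas with $\Lambda=\emptyset$ are therefore unsatisfiable, and we set them aside too.

Write $\lambda_i(\alpha)$ and $\lambda_{ik}(\alpha,\beta)$ for the probabilities summed over the signs, and let $m_i=\max_\alpha\lambda_i(\alpha)$. We call $\lambda$ *concentrated* if $\sum_im_i>\delta t$. The following rounding argument is of the kind used for nonlinear programs in [3].

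**Lemma 1** *If $\Lambda$ contains a concentrated point, then the formula is satisfiable.*

*Proof* Draw each variable $u$ independently from $\mu_u$. If $\alpha$ attains $m_i$, then $\mu_u(\alpha(u))\ge m_i$ for all $u\in S_i$, so constraint $i$ holds with probability at least $m_i^q$. By convexity, the expected fraction of satisfied constraints is at least $(\sum_im_i/t)^q>\delta^q\ge s$. □

### The slave

The slave depends on $n_0$ *linking variables*:

- a variable $x_0$;
- a variable $x_j$ for each $j\in J$;
- a variable $x_{jj'}$ for each pair $j=(i,\alpha)$, $j'=(k,\beta)$ with $i<k$.

We abbreviate $a_j=2x_j-1$ and $a_{jj'}=2x_{jj'}-1$. For a sign vector $a\in\{\pm1\}^J$, let $x(a)$ be the binary point with $x_0=0$, with the given values $a_j$, and with $a_{jj'}=a_ja_{j'}$.

For $\lambda\in\Lambda$ and $j,j'$ as above, define
$$z_j=\sum_{\sigma=\pm1}\sigma\,\lambda_i(\alpha,\sigma),\qquad Z_{jj'}=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\lambda_{ik}\big((\alpha,\sigma),(\beta,\sigma')\big).$$
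Let $B=\lceil\sqrt{2t(2\ell^2+1)}\,\rceil$, so that $B^2\le24t\ell^2$, and set
$$v_\lambda(x)=B\sum_jz_ja_j-2\sum_{j,j'}Z_{jj'}a_{jj'}-(t-1).\tag{4}$$
On the unit cube we have $v_\lambda(x)\le H:=Bt+t^2$. Our slave describes the polytope
$$P=\Big\{x\in[0,1]^{n_0}:\ v_\lambda(x)\le Hx_0\ \ \forall\lambda\in\Lambda,\quad \sum_{j\in J}|a_j|\le|J|-1+x_0\Big\}.\tag{5}$$
Every point of the cube with $x_0=1$ lies in $P$, and no point $x(a)$ does.

Since $\lambda_1$ has total mass one, we can write $v_\lambda(x)=\lambda^Tw(x)$ with $w$ affine. By LP duality, a point $x$ of the cube lies in $P$ exactly when the following system is feasible:
$$\begin{aligned}&E^Ty\ge w(x),\qquad f^Ty\le Hx_0,\\ &y'_j\ge a_j,\quad y'_j\ge-a_j\quad(j\in J),\qquad \textstyle\sum_jy'_j\le|J|-1+x_0.\end{aligned}\tag{6}$$
The variables $y,y'$ are free, and we split them to obtain the form (1).

The multipliers of the first line of (6) form the cone generated by the vectors $(\lambda,1)$ with $\lambda\in\Lambda$. Such a vector gives the cut $v_\lambda(x)\le Hx_0$. A 0-1 point of $\Lambda$ is a vertex and hence gives an extreme ray. By the theorem of Gleeson and Ryan [12], its support is a MIS of (6) at every $x$ that violates the cut.

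Asking that one of two proofs be accepted on every test is the idea of covering complexity [15]. Here acceptance must be expressed by a linear inequality, and function (4) is designed for this purpose.

**Lemma 2** *Suppose the formula is satisfiable, and let $\mathcal A$ be a set of at most $2^{2\ell^2}$ sign vectors. There are 0-1 points $\lambda^+,\lambda^-\in\Lambda$ such that, for every $a\in\mathcal A$,*
$$\max\{v_{\lambda^+}(x(a)),\,v_{\lambda^-}(x(a))\}\ge1 .$$

*Proof* Fix a satisfying assignment of the constraint system, and let $\alpha_i$ be its restriction to $S_i$. For signs $\sigma_1,\dots,\sigma_t$, put $G(a)=\sum_i\sigma_ia_{(i,\alpha_i)}$. If the signs are independent and uniform, Hoeffding's inequality gives
$$\Pr[\,|G(a)|>B\,]\le2e^{-B^2/2t}<2^{-2\ell^2}.$$
So some choice of signs has $|G(a)|\le B$ for all $a\in\mathcal A$.

Let $\lambda^+$ and $\lambda^-$ be the 0-1 points given by the assignment with signs $\sigma$ and $-\sigma$, respectively. Expanding $G(a)^2$ and comparing with (4) yields
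$$v_{\lambda^\pm}(x(a))=\pm B\,G(a)-G(a)^2+1 .$$
The larger of these two values is $|G(a)|\,(B-|G(a)|)+1\ge1$. □

If $\lambda$ is not concentrated, cancellation makes both sums in (4) small, while the constant $-(t-1)$ remains. The next lemma turns this into a bound for every valid inequality. A random sign vector is *$2\ell$-wise independent* if any $2\ell$ of its entries are independent and uniform.

**Lemma 3** *Given an inequality $g(x)\le0$ valid for $P$, one can compute in polynomial time a point $\lambda\in\Lambda$ with the following property. If $\lambda$ is not concentrated, then every $2\ell$-wise independent sign vector $a$ satisfies*
$$\Pr[\,g(x(a))>0\,]\le2\cdot4^{-\ell}.$$

*Proof* The last condition in (5) says that $\theta^Ta\le|J|-1+x_0$ for all $\theta\in[-1,1]^J$. As $P$ is nonempty, Farkas' lemma and convexity give
$$g(x)=\tau\,\big(v_\lambda(x)-Hx_0\big)+\tau'\big(\theta^Ta-|J|+1-x_0\big)+g_0(x).$$
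Here $\tau,\tau'\ge0$, $\lambda\in\Lambda$, $\theta\in[-1,1]^J$, and $g_0$ is affine and nonpositive on the cube. Such a representation is found by an LP in the unknowns $\tau,\tau',\tau\lambda,\tau'\theta,g_0$. If $\tau=0$, we take any $\lambda\in\Lambda$.

It follows that $g(x(a))>0$ implies $\theta^Ta>|J|-1$ or $v_\lambda(x(a))>0$.

Distinct sign vectors $a,a'$ satisfy $\theta^T(a+a')\le2(|J|-1)$. The first event therefore holds for at most one sign vector. Since $|J|\ge2\ell$, its probability is at most $4^{-\ell}$.

For the second event, consider $\varphi(a)=v_\lambda(x(a))+t-1$. This is a multilinear polynomial of degree at most two with no constant term. We have
$$|z_{(i,\alpha)}|\le\lambda_i(\alpha)\le m_i,\qquad |Z_{(i,\alpha),(k,\beta)}|\le\lambda_{ik}(\alpha,\beta)\le\tfrac12(m_i+m_k).$$
Each $\lambda_i$ and each $\lambda_{ik}$ has total mass one. Thus, if $\lambda$ is not concentrated and $a$ is uniform,
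$$\mathbb E\,\varphi^2=B^2\sum z_j^2+4\sum Z_{jj'}^2\le\big(B^2+2(t-1)\big)\sum_im_i\le26\,\delta t^2\ell^2 .$$
The hypercontractive inequality [22, Theorem 9.21] states that $\|\varphi\|_\ell\le(\ell-1)\|\varphi\|_2$ for polynomials of degree at most two. Since $\sqrt\delta=1/(49\ell^2)$, it gives
$$\|\varphi\|_\ell\le\frac{\sqrt{26}}{49}\,t\le\frac t8 .$$
The polynomial $\varphi^\ell$ has degree at most $2\ell$, so its expectation is the same under every $2\ell$-wise independent distribution. Finally, $v_\lambda(x(a))>0$ means $\varphi(a)>t-1\ge t/2$. As $\ell$ is even, Markov's inequality bounds the probability of this event by $4^{-\ell}$. □

### The master

Take a Boolean circuit that maps $\xi\in\{0,1\}^\rho$ to a sign vector $a(\xi)$, where $\rho\le2\ell^2$. We identify $\xi$ with an integer in $[0,2^\rho)$.

The master has binary variables for the bits of $\xi$, for the gates, and for the linking variables. The system $Ax\ge b$ encodes the gates and forces all linking variables except $x_0$ to agree with $x(a(\xi))$. Each pair $(x_0,\xi)$ thus has exactly one feasible completion. We minimize $\xi+2^\rho x_0$, with slave (6) and $d=0$.

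For every choice of the circuit, the resulting MIP has the following properties.

1. Its optimal value is $2^\rho$, and distinct master solutions have distinct values.
2. A family of cuts closes the gap if and only if it cuts off $x(a(\xi))$ for every $\xi$.
3. If the formula is satisfiable, then $\kappa\le2$, and two cuts derived from MISs close the gap. This is Lemma 2.

Both circuits used below evaluate polynomials over binary fields, which can be constructed in polynomial time [24]. The size $N\ge\nu$ of the MIP is polynomial in $\nu$ in case (a), and is $\nu^{O(q)}$ in case (b). By (3), $\log N=o(\ell)$ in both cases.

## 4 Benders' cuts and the cost of selecting them

We begin with question (i).

**Theorem 1** *For every $\varepsilon>0$, it is NP-hard to distinguish instances of (1) with $\kappa\le2$ from instances with*
$$\kappa\ge2^{2^{(\log N)^{1-\varepsilon}}}.$$
*This holds even if $d=0$ and, in the first case, two cuts derived from MISs close the gap.*

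*Proof* Use (a) with $\varepsilon/2$ in place of $\varepsilon$. Let $h=\lceil\log|J|\rceil\le\ell$, and choose distinct elements $\omega_j\in\mathbb F_{2^h}$ for $j\in J$.

Let $\xi$ list the coefficients of a polynomial $p_\xi$ of degree less than $2\ell$ over this field, so that $\rho=2\ell h\le2\ell^2$. Define $a_j(\xi)=\pm1$ according to the first bit of $p_\xi(\omega_j)$. By interpolation, $a(\xi)$ is $2\ell$-wise independent when $\xi$ is uniform.

If the formula is satisfiable, property 3 applies. Otherwise $\Lambda$ has no concentrated point, by Lemma 1. Lemma 3 then shows that each Benders' cut removes at most a fraction $2\cdot4^{-\ell}$ of the indices $\xi$. By property 2,
$$\kappa\ge4^\ell/2\ge2^\ell .$$
By (3), $\ell\ge2^{(\log N)^{1-\varepsilon}}$ for large $\nu$. □

The proof shows more. Any family of fewer than $2^\ell$ cuts that closes the gap contains a cut from which Lemma 3 extracts a concentrated point, and this point certifies satisfiability. Unless P = NP, therefore, no algorithm closes the gap in polynomial time on all instances with $\kappa\le2$. This includes methods that separate fractional points or work within a single branch-and-cut tree.

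Question (ii) needs a further argument, because an exact master solver could reveal the satisfying assignment to the rule. We prevent this by making the master problems easy for as long as the rule has found only weak cuts.

Say that a rule has *iteration bound* $K(N)$ *for two cuts* if, on all sufficiently large instances with $d=0$ and $\kappa\le2$, it closes the gap within $K(N)$ iterations with probability at least $1/2$.

**Theorem 2** *There is an absolute constant $C$ such that the following holds for every polynomial rule.*

1. *If the rule has a polynomial iteration bound for two cuts, then* NP = RP.
2. *If the rule has iteration bound $2^{N^{1/(\log\log N)^C}}$ for two cuts, then 3-SAT on formulas of size $\nu$ has a randomized algorithm with running time $2^{\nu^{o(1)}}$. In particular, the randomized ETH fails.*

*Both statements remain true if the bound is required only on instances in which every master problem has a unique optimal solution.*

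*Proof* For the first statement use (a) with $\varepsilon=1/2$. For the second use (b), and choose $C$ with $(\log\log\nu)^C\ge q^3$ for large $\nu$. Let $K$ be the iteration bound on the instance constructed below.

In the first case $\log K=O(\log N)=o(\ell)$. In the second case
$$\log\log K=\frac{\log N}{(\log\log N)^C}=O\Big(\frac{\log\nu}{q^2}\Big)=o(\log\ell),$$
so again $\log K=o(\ell)$. In $K$ iterations the rule produces at most $M=(NK)^{O(1)}=2^{o(\ell)}$ cuts.

*The instance.* Let $D=n_0^2+1$. For large $\nu$ we have $MD<2^\ell$. Take $\rho=\ell$, and regard the indices $\xi$ as distinct elements of $\mathbb F_{2^{|J|}}$. Choose a uniformly random polynomial $p$ of degree less than $D$ over this field, and let $a(\xi)$ be the sign vector given by the bits of $p(\xi)$. Any $D$ of the vectors $a(\xi)$ are independent and uniform. By property 1, every master problem has a unique optimal solution.

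Call an inequality in the linking variables *weak* if it cuts off $x(a)$ for at most a fraction $2\cdot4^{-\ell}$ of all sign vectors $a$. This notion does not depend on $p$. Linear inequalities cut off at most $2^{n_0^2}$ different subsets of $\{0,1\}^{n_0}$ [21]. Hence the probability that some weak inequality removes $D$ of the $2^\ell$ indices is at most
$$2^{n_0^2}\,(2^\ell)^D\,(2\cdot4^{-\ell})^D\le2^{n_0^2}\,4^{-D}\le\tfrac14 .$$
Call $p$ *good* if no weak inequality does so.

*The simulation.* We run Benders' method with the given rule for at most $K$ iterations, as follows.

- To solve the master, scan $\xi=0,1,\dots,MD$ for the first index such that $x(a(\xi))$ satisfies all current cuts. If there is one, it gives the unique optimal solution, which is passed to the rule. If there is none, reject.
- Apply Lemma 3 to each cut that the rule returns. Accept as soon as the resulting $\lambda$ is concentrated.
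- Reject if $K$ iterations pass without acceptance.

The simulation takes time $(NK)^{O(1)}$. By Lemma 1, it never accepts an unsatisfiable formula.

Suppose that the formula is satisfiable, so that $\kappa\le2$, and that $p$ is good. As long as the simulation has not accepted, all cuts are weak by Lemma 3, and together they remove fewer than $MD$ indices. The scan therefore succeeds, the simulation follows the true run of the method, and the gap is still open.

With probability at least $1/2$, the true run closes the gap within $K$ iterations. Whenever it does, the simulation must have accepted. The acceptance probability is thus at least $\frac34\cdot\frac12$, and repetition gives a randomized algorithm for 3-SAT with one-sided error. Its running time is polynomial in the first case, and $2^{o(\ell)}=2^{\nu^{o(1)}}$ in the second. □

On the satisfiable instances of this proof, every master solution with $x_0=0$ violates one of the two cuts of Lemma 2. A rule that knew these cuts could add a violated one at each iteration, and the third master problem at the latest would return an optimal solution of the MIP.

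## 5 Network design and complete recourse

System (6) may look artificial. However, the arguments above depend only on the polytope $P$, and $P$ can be represented by the kind of slave used in the experiments of [11].

In a *three-commodity network design problem with side constraints*, three demands must be routed fractionally, at no cost, through a directed network. Some arcs have fixed capacities, and the capacity of each remaining arc is a binary master variable. The master may contain further binary variables and linear constraints.

**Corollary 1** *Theorems 1 and 2, apart from the assertion about MISs, hold for three-commodity network design problems with side constraints on acyclic networks.*

*Proof* Add to (6) the bounds $0\le x\le1$ and new variables $\bar x=\mathbf 1-x$. Bound the entries of $y$ and $y'$ by $2^{\mathrm{poly}(N)}$ in absolute value. A suitable bound preserves all vertices of $P$, and hence all of $P$. After shifting these variables and adding slacks, we have a nonempty polytope in standard form whose coordinates include $x$ and $\bar x$.

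By the universality theorem of De Loera and Onn [8, Theorem 1.1], one can compute in polynomial time numbers $U_{ij},V_{ik},W_{jk}$, with $k\in\{1,2,3\}$, such that deleting coordinates maps
$$\Big\{F\ge0:\ \sum_kF_{ijk}=U_{ij},\ \ \sum_jF_{ijk}=V_{ik},\ \ \sum_iF_{ijk}=W_{jk}\Big\}\tag{7}$$
bijectively onto that polytope.

Build a network as the union of the paths
$$\mathrm{source}_k\to\mathrm{row}_{ik}\to\mathrm{in}_{ij}\to\mathrm{out}_{ij}\to\mathrm{col}_{jk}\to\mathrm{sink}_k .$$
Give the first, third and fifth arcs of each path the capacities $V_{ik}$, $U_{ij}$ and $W_{jk}$, and give the other arcs a large capacity. Commodity $k$ has demand $\sum_iV_{ik}$. The demands force all arcs with capacities $U,V,W$ to be saturated. The feasible routings are therefore exactly the points of (7), with $F_{ijk}$ the flow on the displayed path.

Whenever $F_{ijk}$ represents a coordinate of $x$ or $\bar x$, replace the capacity of the arc $\mathrm{row}_{ik}\to\mathrm{in}_{ij}$ by the corresponding master variable. Add the equations $\bar x=\mathbf1-x$ to the master. For $x$ in the cube, a routing with capacities $(x,\mathbf1-x)$ exists exactly when some $x'\in P$ has $x'\le x$ and $\mathbf1-x'\le\mathbf1-x$, that is, when $x\in P$.

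Consequently, each Benders' cut of the network slave becomes a valid inequality for $P$ after substituting $\bar x=\mathbf1-x$, so Lemma 3 applies to it. Conversely, by Farkas' lemma, each valid inequality for $P$ follows from one Benders' cut together with these equations and the bounds on $x$. Thus Lemma 2 still gives $\kappa\le2$. The size has grown only polynomially, and both proofs carry over. □

The difficulty identified in [11] comes from the coexistence of feasibility and optimality cuts. The present one remains when there are no feasibility cuts. A problem has *complete recourse* if its slave is feasible for every $x$.

**Corollary 2** *Theorems 1 and 2 hold with "$d=0$" replaced by "complete recourse". Here the assertions about MISs and unique optimal solutions are omitted, and ties in the master are broken in favor of the least value of $c^Tx$.*

*Proof* Write (6) as $Qy\ge r-Tx$, with $m$ rows. Add a variable $\zeta\ge0$ to the left-hand side of every row, and give it cost $2^\rho m$. The nontrivial cuts are now
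$$\eta\ge\pi^T(r-Tx),\qquad \pi\ge0,\quad\pi^TQ\le0,\quad\textstyle\sum_i\pi_i\le2^\rho m .$$

At a point $x(a)$, summing $|J|+1$ suitable rows of the second line of (6) gives $\zeta\ge1/m$. Hence the optimal value is still $2^\rho$. The two cuts of Lemma 2 have 0-1 multipliers. After scaling by $2^\rho$, they force $\eta\ge2^\rho$ at every master solution with $x_0=0$. So $\kappa\le2$ for satisfiable formulas.

In the other direction, the point $(x(a(\xi)),0)$ violates a cut only if $x(a(\xi))$ violates the inequality $\pi^T(r-Tx)\le0$, which is valid for $P$. The counting arguments are therefore unchanged. In the simulation, let $\xi_0$ be the first index that satisfies all these inequalities. The master then has value at most $\xi_0$, so its optimum is found by evaluating the indices $0,\dots,\xi_0$. □

## 6 Conclusions

Under standard complexity assumptions, no efficiently computable notion of a good Benders' cut can guarantee fast convergence whenever fast convergence is possible. This applies to every normalization of the CGLP that can be handled in polynomial time, whether fixed or adapted during the run. For feasibility cuts, the boundary lies between one sufficient cut and two.

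These are worst-case statements about specially built masters, and they are compatible with the speedups that selection criteria achieve in practice. They show that a polynomial guarantee in terms of $\kappa$ and $N$ must rely on additional structure.

Two questions remain open. First, our lower bounds fall short of $2^{N^{\Omega(1)}}$. The proof of Theorem 1 would give this bound from a PCP with constantly many queries, polynomial alphabet and polynomially small error, as predicted by the sliding scale conjecture (see [10]). Second, Corollary 1 uses three commodities. We do not know whether a polynomial rule can stay within a polynomial of $\kappa$ and $N$ when the slave is a single-commodity flow problem.
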